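\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Testing a linear time series for stationarity against a smoothly varying variance: the cost of an unknown phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing a zero mean time series of length $T$ for stationarity, uniformly over all linear processes whose spectral density and eighth innovation moment are bounded by a given constant. The alternatives are stationary Gaussian series with bounded spectral density, modulated by a variance function of Sobolev smoothness $s\geq 1$. If the innovations are Gaussian, or the filter is uniformly short, the smallest detectable $L^2$ departure from a constant variance has the classical order $T^{-2s/(4s+1)}$. It is shown that for the full null hypothesis the order is $T^{-4s/(8s+3)}$, both rates being sharp up to logarithmic factors. The phase of the transfer function is enough to cause this loss: the lower bound holds for causal all-pass ARMA processes with one known innovation distribution. The new rate is attained by a Portmanteau statistic of the discrete Fourier transform, with a critical value found by an exhaustive search over filters. We also show that polynomial statistics of degree $T^{o(1)}$ require a departure of order $T^{-s/(2s+1)-o(1)}$, and that a quartic statistic attains this exponent.

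{\bf Keywords and phrases} All-pass filter, discrete Fourier transform, linear time series, low degree polynomials, minimax testing, test for stationarity.
\end{abstract}

\section{Introduction}

A test for stationarity is usually carried out before a model has been fitted, so its level should not depend on knowing the dynamics of the series. Many tests are available. Some compare spectra over different stretches of the data (Priestley and Subba Rao, 1969; Paparoditis, 2009; Dette, Preu\ss{} and Vetter, 2011), some examine wavelet coefficients (Nason, 2013), and others look for correlation in the discrete Fourier transform, or DFT (Dwivedi and Subba Rao, 2011; Jentsch and Subba Rao, 2015). Their null distributions are derived for one fixed stationary process. This leaves open how small a departure from stationarity can be distinguished from all linear processes at once.

Our starting point is a formula of Dwivedi and Subba Rao (2011). The variance of their DFT covariances involves the fourth cumulant $\kappa_4$ of the innovations and the \emph{phase} of the transfer function, although neither affects the second order structure. For a fixed process and a fixed lag the phase disappears in the limit. We show that it does not disappear uniformly, and that it changes the rate at which any test can detect nonstationarity.

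We take the null hypothesis to consist of linear processes with a bounded spectral density and a bounded eighth innovation moment. The alternatives are modulated Gaussian series whose variance function has smoothness $s\geq1$. The smallest detectable $L^2$ departures from a constant variance are given below, up to logarithmic factors.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Null hypothesis & Statistics & Rate & $s=1$\\
\hline
$\kappa_4\leq0$, or a uniformly short filter & all & $T^{-2s/(4s+1)}$ & $T^{-2/5}$\\
no further restriction & all & $T^{-4s/(8s+3)}$ & $T^{-4/11}$\\
no further restriction & degree $(\log T)^{O(1)}$ & $T^{-s/(2s+1)}$ & $T^{-1/3}$\\
\hline
\end{tabular}
\end{center}
The first is the usual rate of nonparametric testing (Ingster and Suslina, 2003), and is included for comparison. The second is our main result. The third is the usual rate of nonparametric \emph{estimation}, so low degree polynomial statistics lose the advantage that testing normally has over estimation.

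The closest minimax results are those of Kotekal and Kundu (2023) and Brutsche and Riepl (2026), who test for a constant variance with independent errors, and of Casini and Perron (2021), who test for breaks in an evolutionary spectrum. P\"otscher and Preinerstorfer (2018) study uniform size control under autocorrelation in regression. We are not aware of earlier results of the kind in the last two rows of the table.

Several of our ingredients have precedents. Breidt, Davis and Trindade (2001) observed that all-pass series can resemble series with changing volatility. Bickel and B\"uhlmann (1996) showed that limits of linear processes include sums of independent linear and Gaussian processes. Searching for a filter with the least Gaussian output is the principle of minimum entropy deconvolution (Donoho, 1981), and Epps (1987) tested Gaussianity through characteristic functions. In independent component analysis, Auddy and Yuan (2023) found a gap between an exhaustive search of this type and low degree polynomials. Our comparison of two mixtures by polynomials uses the method of Schramm and Wein (2022) and Rush, Skerman, Wein and Yang (2022).

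In Section \ref{sec:main} we define the hypotheses and the test statistic and state the main results. The behaviour of the statistic under the null is derived in Section \ref{sec:null}. The alternative is considered in Section \ref{sec:alt}, where we obtain the upper bounds. In Section \ref{sec:lower} we construct stationary series which imitate a changing variance, and obtain the lower bounds. The longer proofs are in the appendix.

\section{The testing problem, motivation and main results}\label{sec:main}

\subsection{Motivation}

The calculation in this subsection is only a guide, and the proofs do not rely on it. Let $X_t=\sum_j\psi_j\varepsilon_{t-j}$, $A(z)=\sum_j\psi_jz^j$ and $\omega_r=2\pi r/T$. Suppose the filter is all-pass, that is $A(e^{i\omega})=e^{i\phi(\omega)}$, so that $\{X_t\}$ is uncorrelated. The term found by Dwivedi and Subba Rao (2011) in the variance of the DFT covariance at lag $r$ is then proportional to
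\[
\kappa_4\Big|\frac1{2\pi}\int_0^{2\pi}e^{i\{\phi(\omega)-\phi(\omega+\omega_r)\}}d\omega\Big|^2
=\kappa_4\Big|\sum_j\psi_j^2e^{-ij\omega_r}\Big|^2 .
\]
Suppose that $\kappa_4>0$ and that the filter consists of $1/p$ widely separated pieces, each of length $L=T/M$ and energy $p$. The average of this term over the first $M$ lags is then of order $p$. A variance function at distance $\delta$ from a constant, varying on the same time scale, adds $T\delta^2/M$ to the average squared covariance. The two effects are confounded when $T\delta^2\approx Mp$.

To tell them apart we can try to expose one of the pieces. The filter matched to a piece has an output with fourth cumulant of order $p^2$, whereas a search over all filters of length $L$ incurs noise of order $(L/T)^{1/2}=M^{-1/2}$. So the pieces should stay hidden when $p<M^{-1/4}$. This suggests the boundary $T\delta^2\approx M^{3/4}$ in place of the classical $M^{1/2}$. Without the search, we should expect the boundary $T\delta^2\approx M$.

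\subsection{The hypotheses}

We fix $s\geq1$ and $K\geq160$, and observe $X_1,\ldots,X_T$.

\begin{assumption}[The null $\cL$]\label{as:null}
$X_t=\sum_{j\in\mathbb Z}\psi_j\varepsilon_{t-j}$ with real square summable coefficients, where
\begin{itemize}
\item[(i)] $|A(e^{i\omega})|^2\leq K$ for almost all $\omega$;
\item[(ii)] $\{\varepsilon_t\}$ are iid with $\Ex\varepsilon_t=0$, $\Ex\varepsilon_t^2=1$ and $\Ex\varepsilon_t^8\leq K$.
\end{itemize}
\end{assumption}

Write $\kappa_4=\Ex\varepsilon_t^4-3$. We use three subclasses of $\cL$. In $\cL_-$ we require $\kappa_4\leq0$, which includes the Gaussian case. In $\cL_{\rm sh}$ we require $\sum_j|j|\psi_j^2\leq K$. The class $\cL_{\rm ap}$ consists of the causal ARMA processes, of any order, with $|A(e^{i\omega})|\equiv1$ and innovations
\begin{equation}\label{eq:innov}
\varepsilon_t=(1+\eta_t)^{1/2}Z_t,\qquad \eta_t\sim U[-\tfrac12,\tfrac12],\quad Z_t\sim N(0,1),
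\end{equation}
all these variables being independent. Here $\kappa_4=1/4$ and $\Ex\varepsilon_t^8<160$. In $\cL_{\rm ap}$ only the phase is unknown.

\begin{assumption}[The alternative $\cA(\rho)$]\label{as:alt}
$X_t=v(t/T)^{1/2}Y_t$, where
\begin{itemize}
\item[(i)] $\{Y_t\}$ is stationary and Gaussian with mean zero, variance one and spectral density at most $K/(2\pi)$;
\item[(ii)] $v:[0,1]\to[1/K,K]$ is continuous, with Sobolev norm $\|v\|_{H^s}\leq K$;
\item[(iii)] $\delta(v):=\|v-\bar v\|_2\geq\rho$, where $\bar v=\int_0^1v$.
\end{itemize}
\end{assumption}

For a null class $\cL_0$, the minimax risk is the infimum over all tests $\varphi$,
\[
\mathcal R_T(\cL_0,\rho)=\inf_\varphi\Big\{\sup_{\cL_0}\Ex\varphi+\sup_{\cA(\rho)}\Ex(1-\varphi)\Big\}.
\]

Throughout, $T$ is large, $(\log T)^4\leq M\leq T^{1/2}$ and $L=\lceil T/M\rceil$. The positive constants $c$ and $C$ depend only on $K$ and $s$, and all order symbols are uniform over the class in question. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$ for the Euclidean, operator, Frobenius and $L^r$ norms, and $\circ$ for the entrywise product.

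\subsection{The test statistic}

Let $J_T(\omega)=(2\pi T)^{-1/2}\sum_{t=1}^TX_te^{it\omega}$. We use the unstandardised DFT covariances
\[
c_T(r)=\frac{2\pi}{\sqrt T}\sum_{k=1}^TJ_T(\omega_k)\overline{J_T(\omega_{k+r})}=\frac1{\sqrt T}\sum_{t=1}^TX_t^2e^{-it\omega_r}.
\]
Let $\hat\gamma(\ell)=(T-|\ell|)^{-1}\sum_{t=1}^{T-|\ell|}X_tX_{t+|\ell|}$, and let $\Pi$ be the $T\times T$ Fej\'er matrix with entries $\Pi_{t\tau}=T^{-1}\sum_{|r|<M}(1-|r|/M)e^{i(t-\tau)\omega_r}$. Our Portmanteau statistic is
\[
\cS_M=\frac1M\sum_{0<|r|<M}\Big(1-\frac{|r|}M\Big)|c_T(r)|^2-\frac2M\sum_{t,\tau=1}^T\Pi_{t\tau}\hat\gamma(t-\tau)^2 .
\]
The second term estimates what the first would be for a stationary Gaussian series. Note that $\cS_M$ is a quartic polynomial which can be computed in $O(T\log T)$ operations.

To calibrate $\cS_M$ we measure how non-Gaussian a filter of length $L$ can make the data. Let $e_1,\ldots,e_L$ be the orthonormal basis of $\mathbb R^L$ with $e_k(l)=\{2/(L+1)\}^{1/2}\sin\{\pi kl/(L+1)\}$. Let $\mathcal U$ be the set of vectors $u=(\#I)^{-1/2}\sum_{k\in I}\pm e_k$, over all nonempty $I\subset\{1,\ldots,L\}$ and all choices of sign. With $n=T-L$ and $V_t=\sum_{l=1}^Lu_lX_{t+l}$, define
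\begin{equation}\label{eq:contrast}
\hat d(u,\lambda)=\frac1{\lambda^2}\bigg\{\Big|\frac1n\sum_{t=1}^ne^{i\lambda V_t}\Big|^2-\exp\Big(-\frac{\lambda^2}n\sum_{t=1}^nV_t^2\Big)\bigg\},
\qquad
\cC_M=\max_{u,\lambda}\ \hat d(u,\lambda)^+ ,
\end{equation}
where $u\in\mathcal U$ and $\lambda$ runs over the powers of two in $[1/T,1]$. The proposed test rejects stationarity when
\begin{equation}\label{eq:test}
\cS_M>(\log T)^2\big(\cC_M+M^{-1/2}\big)^{1/2}.
\end{equation}

\subsection{The attainable power}

Define
\[
\rho_1=T^{-2s/(4s+1)},\qquad\rho_2=T^{-4s/(8s+3)},\qquad\rho_3=T^{-s/(2s+1)},\qquad M_i=\lceil\rho_i^{-1/s}\rceil .
\]
These satisfy
\begin{equation}\label{eq:balance}
T\rho_1^2\asymp M_1^{1/2},\qquad T\rho_2^2\asymp M_2^{3/4},\qquad T\rho_3^2\asymp M_3=O(T^{1/3}).
\end{equation}
Our main result is that $\rho_2$ is the minimax rate for every null class between $\cL_{\rm ap}$ and $\cL$.

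\begin{theorem}\label{thm:main}
Let $s\geq1$ and $K\geq160$. As $T\to\infty$,
\begin{itemize}
\item[(i)] $\mathcal R_T(\cL,\rho_2(\log T)^3)\to0$, and this is achieved by the test (\ref{eq:test}) with $M=M_2$;
\item[(ii)] $\mathcal R_T(\cL_{\rm ap},\rho_2(\log T)^{-3})\to1$.
\end{itemize}
\end{theorem}

The next result shows that neither an arbitrary phase nor non-Gaussian innovations cause the loss on their own.

\begin{theorem}\label{thm:classical}
Let $s\geq1$ and $K\geq160$. If $\cL_0$ is $\cL_-$ or $\cL_{\rm sh}$, then $\mathcal R_T(\cL_0,\rho_1\log T)\to0$ and $\mathcal R_T(\cL_0,\rho_1(\log T)^{-3})\to1$.
\end{theorem}

The set $\mathcal U$ has $3^L-1$ elements, so it is natural to ask whether a simpler statistic would do as well. For polynomials of low degree the answer is negative.

\begin{theorem}\label{thm:poly}
Let $s\geq1$ and $K\geq160$.
\begin{itemize}
\item[(i)] The test which rejects when $\cS_{M_3}>\log T$ has size tending to zero uniformly over $\cL$, and power tending to one uniformly over $\cA(\rho_3\log T)$.
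\item[(ii)] Let $4\leq D=D_T\leq T^{1/10}$. There are a mixture $P_T$ of laws in $\cL_{\rm ap}$ and a mixture $Q_T$ of Gaussian laws, whose mixing distribution gives probability $1-o(1)$ to $\cA(\rho_3D^{-2}(\log T)^{-3})$, such that
\[
\sup_F\frac{|\Ex_{P_T}F-\Ex_{Q_T}F|}{(\var_{Q_T}F)^{1/2}}\to0 .
\]
The supremum is over all nonconstant polynomials $F(X_1,\ldots,X_T)$ of degree at most $D$.
\end{itemize}
\end{theorem}

The upper bounds in these theorems are proved in Section \ref{sec:alt} and the lower bounds in Section \ref{sec:lower}.

\begin{remark}[Consequences for other tests]
The lower bounds only use alternatives in which $\{Y_t\}$ is iid. They therefore hold for every class of locally stationary alternatives which contains these. In particular, any test which is uniformly consistent over $\cA(\rho_1\log T)$ has size tending to one over $\cL_{\rm ap}$. There is no conflict with limit theorems for a fixed process, because the least favourable processes change with $T$ and have orders larger than $T$.
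\end{remark}

\begin{remark}[Computation]
Theorem \ref{thm:poly}(ii) rules out weak separation by polynomials in the sense of Rush et al.\ (2022). Such bounds are commonly taken as evidence that no fast algorithm exists (Kunisky, Wein and Bandeira, 2019). We do not prove a lower bound for all polynomial time algorithms.
\end{remark}

\section{Behaviour of the statistics under the null}\label{sec:null}

Under the null, the effect of the phase is controlled by the largest energy that the filter places in a window of length $L$,
\[
p_*=\max_j\sum_{l=1}^L\psi_{j+l}^2\leq K .
\]

\begin{theorem}\label{thm:nullS}
Suppose Assumption \ref{as:null} holds. Then
\[
\cS_M=\kappa_4\Phi_M+O_p(M^{-1/2}),\qquad\text{where}\quad
\Phi_M=\frac1M\sum_{t,\tau=1}^T\Pi_{t\tau}\sum_j\psi_{t-j}^2\psi_{\tau-j}^2 ,
\]
and $0\leq\Phi_M\leq Cp_*$. Over $\cL_{\rm sh}$ we also have $\Phi_M=(\sum_j\psi_j^2)^2+O(M/T)$.
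\end{theorem}
PROOF. See Appendix \ref{app:S}. \hfill$\Box$

\medskip
We do not try to estimate the bias $\kappa_4\Phi_M$. Instead we show that $\cC_M$ provides an upper confidence bound for it.

\begin{theorem}\label{thm:nullC}
Suppose Assumption \ref{as:null} holds. Then
\[
(\kappa_4^+p_*)^2\leq C(\log T)^2\{\cC_M+O_p(M^{-1/2})\}.
\]
\end{theorem}
PROOF. See Appendix \ref{app:C}. \hfill$\Box$

\medskip
Only one well chosen filter $u$ is needed in this theorem, which is why eight moments are enough. All the filters must be controlled simultaneously only under the alternative.

\section{Behaviour of the statistics under the alternative}\label{sec:alt}

Under the alternative $\cS_M$ measures the distance from stationarity, while $\cC_M$ remains comparatively small.

\begin{theorem}\label{thm:alt}
Suppose Assumption \ref{as:alt} holds with $\rho M^s\to\infty$, and let $\delta=\delta(v)$. Then
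\begin{itemize}
\item[(i)] $\cS_M=\{1+o_p(1)\}T\delta^2/M+O_p(M^{-1/2})$;
\item[(ii)] $\cC_M=O_p\big(\delta+M^{-1/2}(\log T)^{3/2}\big)$.
\end{itemize}
\end{theorem}
PROOF. See Appendices \ref{app:S} and \ref{app:C}. \hfill$\Box$

\medskip
\noindent{\bf PROOF of the upper bounds in Theorems \ref{thm:main}--\ref{thm:poly}.}
First let $M=M_2$. Under the null, Theorems \ref{thm:nullS} and \ref{thm:nullC} give $\cS_M\leq O_p(\log T)(\cC_M+M^{-1/2})^{1/2}$, so the size of (\ref{eq:test}) tends to zero. Under the alternative write $\delta=x\rho_2$, where $x\geq(\log T)^3$. By (\ref{eq:balance}) and Theorem \ref{thm:alt}(i), $\cS_M\geq cx^2M^{-1/4}$ with probability tending to one. Since $\rho_2\leq M^{-1/2}$, Theorem \ref{thm:alt}(ii) shows that the critical value is
\[
O_p\big(M^{-1/4}(\log T)^2\{x^{1/2}+(\log T)^{3/4}\}\big)=o_p(x^2M^{-1/4}).
\]
This proves Theorem \ref{thm:main}(i).

Next let $M=M_1$. For $\cL_-$ we reject when $\cS_M>M^{-1/2}\log T$, and for $\cL_{\rm sh}$ when $\cS_M-\cS_{2M}>M^{-1/2}\log T$. The sizes tend to zero by Theorem \ref{thm:nullS}, as $M/T\leq M^{-1/2}$. Over $\cA(\rho_1\log T)$ both statistics exceed $cM^{-1/2}(\log T)^2$ with probability tending to one.

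Finally let $M=M_3$. Then $\cS_M=O_p(1)$ over $\cL$, whereas over $\cA(\rho_3\log T)$ we have $\cS_M\geq c(\log T)^2$ with probability tending to one. \hfill$\Box$

\section{Stationary series which imitate a changing variance}\label{sec:lower}

We first construct one random piece of the filter. Fix an infinitely differentiable function $w\geq0$ which is supported in $[0,1]$ and is not identically zero. Put $w_t=w(t/L)/\sum_\tau w(\tau/L)$, so that $\sum_tw_t=1$ and $w_t\leq C/L$. For $T^{-1/2}\leq p\leq(\log T)^{-3}$ let
\[
a_t=(pw_t)^{1/2}g_t,\qquad a(z)=\sum_ta_tz^t,
\]
where the $g_t$ are iid standard normal. By Bernstein's inequality, the maximum modulus of a polynomial of degree $d$ on the unit circle is at most twice its maximum over $Cd$ equally spaced points. Together with a Gaussian tail bound this gives
\begin{equation}\label{eq:sup}
\Pr\Big(\max_{|z|=1}|a(z)|^2>py\Big)\leq CTe^{-cy},\qquad y>0 .
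\end{equation}
Let $q=C_0p\log T$, with $C_0$ so large that $\Omega=\{\max_{|z|=1}|a(z)|^2\leq q\}$ has probability at least $1-T^{-20}$. From now on $a$ is conditioned on $\Omega$, and $\Ex_0$ denotes expectation without this conditioning.

For $-L<j<T$ let $\ba_j=(a_{t-j})_{t=1}^T$ and $W_j=\Ex_0\ba_j\ba_j^\top=p\,\diag(w_{t-j})$. With independent $\eta_j\sim U[-\frac12,\frac12]$, define
\[
\Delta=\sum_j\eta_j\ba_j\ba_j^\top,\qquad\Xi=\sqrt3\sum_j\eta_jW_j .
\]
Since $\|\sum_j\ba_j\ba_j^\top\|\leq\max_{|z|=1}|a(z)|^2$ and $\sum_jW_j=pI$, both matrices have norm at most $q$. For a random matrix $G$, write $\cN[G]$ for the mixture of the laws $N(0,I+G)$. The factor $\sqrt3$ is chosen so that $\cN[\Delta]$ and $\cN[\Xi]$ have the same fourth moments, apart from the effect of conditioning.

We superpose $B=\lfloor c_0/(q\log T)\rfloor$ independent copies, where $c_0$ is a small constant, and set
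\[
P=\cN[\Delta_1+\cdots+\Delta_B],\qquad Q=\cN[\Xi_1+\cdots+\Xi_B].
\]
Note that $B\asymp p^{-1}(\log T)^{-2}$ and $Bq\to0$. The following lemma relates $P$ to the null and $Q$ to the alternative.

\begin{lemma}\label{lem:member}
\begin{itemize}
\item[(i)] For each large $T$, the law $P$ is a limit of mixtures of laws in $\cL_{\rm ap}$, both in total variation and in every moment.
\item[(ii)] $Q$ is the law of $\{v(t/T)^{1/2}Z_t\}$, where the $Z_t$ are iid standard normal and $v:[0,1]\to[\frac12,\frac32]$ is an independent random function. With $\rho_0^2=Bp^2/L$ we have $\|v-1\|_{H^s}=O_p(\rho_0M^s)$ and $\Pr(\delta(v)\geq c\rho_0)\to1$. The same holds for $\cN[\Xi]$, with $B$ replaced by one.
\end{itemize}
\end{lemma}
PROOF. See Appendix \ref{app:member}. \hfill$\Box$

\medskip
We now show that $P$ and $Q$ are close. For an integer $D\geq4$ let
\[
\chi_D=D^{12}(\log T)^{1/2}\,Tp^4L^{-3/2}.
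\]

\begin{theorem}\label{thm:close}
\begin{itemize}
\item[(i)] If $B\chi_D\to0$, then every polynomial $F$ of degree at most $D$ satisfies $|\Ex_PF-\Ex_QF|\leq CB\chi_D(\var_QF)^{1/2}$.
\item[(ii)] If $p=M^{-1/4}(\log T)^{-2}$, then $\TV(P,Q)\to0$ and $\TV(\cN[\Xi],N(0,I))\to0$, where $\TV$ is the total variation distance.
\end{itemize}
\end{theorem}
PROOF. See Appendices \ref{app:moments} and \ref{app:tv}. \hfill$\Box$

\medskip
\noindent{\bf PROOF of the lower bounds in Theorems \ref{thm:main}--\ref{thm:poly}.}
Take $M=M_2$ and $p=M^{-1/4}(\log T)^{-2}$. By (\ref{eq:balance}), $\rho_0\asymp\rho_2(\log T)^{-2}$, so $\rho_0M^s\to0$. By Lemma \ref{lem:member}(ii), the mixing distribution of $Q$ gives probability $1-o(1)$ to $\cA(\rho_2(\log T)^{-3})$. By Lemma \ref{lem:member}(i), the size of any test $\varphi$ over $\cL_{\rm ap}$ is at least $\Ex_P\varphi$. Its risk is therefore at least $1-\TV(P,Q)-o(1)$, and Theorem \ref{thm:main}(ii) follows.

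For Theorem \ref{thm:classical} take $M=M_1$ and $p=M^{-1/4}(\log T)^{-2}$, and compare $\cN[\Xi]$ with $N(0,I)$, which lies in both null classes. In this case $\rho_0=pL^{-1/2}\asymp\rho_1(\log T)^{-2}$.

For Theorem \ref{thm:poly}(ii) take $M=M_3$ and $p=D^{-4}(\log T)^{-3}$. Then
\[
\rho_0\asymp\rho_3D^{-2}(\log T)^{-5/2},\qquad B\chi_D\leq C(\log T)^{-9}M^{3/2}T^{-1/2}\to0 ,
\]
so Theorem \ref{thm:close}(i) applies with $Q_T=Q$. For fixed $T$, the polynomials of degree at most $D$ with $\Ex_QF=0$ and $\var_QF=1$ form a compact set. By Lemma \ref{lem:member}(i) we can therefore replace $P$ by a mixture $P_T$ of laws in $\cL_{\rm ap}$ while changing the supremum by at most $1/T$. \hfill$\Box$

\section{Conclusions}

We have found, up to logarithmic factors, the minimax rate for distinguishing a modulated Gaussian series of smoothness $s\geq1$ from all linear processes with bounded spectral density and eighth innovation moment. An unknown phase combined with positive excess kurtosis makes this rate polynomially slower than the classical one, and low degree polynomials are polynomially slower again.

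The optimal test uses the value of $s$ and requires an exponential search, so it is a theoretical benchmark. We have not determined the rates for $s<1$, for non-Gaussian alternatives, or for alternatives whose spectral shape also changes over time. For larger classes of alternatives our lower bounds remain valid, but they need not be sharp.

\appendix
\section{Appendix}

\subsection{Some inequalities}

We use the following known results.
\begin{itemize}
\item[(F1)] (Whittle, 1960.) Under Assumption \ref{as:null}(ii), $\|\langle x,\varepsilon\rangle\|_8\leq C|x|$ and $\|\varepsilon^\top G\varepsilon-\tr\,G\|_4\leq C\|G\|_F$.
\item[(F2)] (Pisier, 1986.) Let $f$ be a Lipschitz or polynomial function of a standard normal vector. Then $\|f-\Ex f\|_r\leq C\|\,|\nabla f|\,\|_r$ for $r=2,4$, and $\Ex e^{f-\Ex f}\leq\Ex e^{2|\nabla f|^2}$. If $f$ has Lipschitz constant $\ell$, then $\Pr(|f-\Ex f|>y)\leq2e^{-cy^2/\ell^2}$, and consequently $\Ex e^{f^2}\leq2e^{2\Ex f^2}$ when $\ell$ is below an absolute constant. The same bounds hold for functions of independent $U[-\frac12,\frac12]$ variables, since each is a 1-Lipschitz function of a standard normal variable.
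\item[(F3)] (Hypercontractivity; Janson, 1997, Chapter 5.) A polynomial $f$ of degree $d$ in Gaussian variables satisfies $\|f\|_r\leq r^{d/2}\|f\|_2$ for $r\geq2$.
\item[(F4)] (Sobolev interpolation.) On $[0,1]$, $\|f\|_{H^a}\leq C\|f\|_2^{1-a/b}\|f\|_{H^b}^{a/b}$ for fixed $0<a\leq b$.
\end{itemize}

\begin{lemma}\label{lem:ES}
Let $F$ be a square integrable function of variables $\{\varepsilon_j\}$ which satisfy Assumption \ref{as:null}(ii), and let $\partial_j=\partial/\partial\varepsilon_j$.
\begin{itemize}
\item[(i)] If $F$ is a polynomial of degree at most four in each variable, then $\var F\leq C\sum_j\sum_{k=1}^4\Ex(\partial_j^kF)^2$.
\item[(ii)] If $F$ is twice differentiable in each variable, then $\var F\leq C\sum_j\{\Ex(\partial_jF)^2+\sup(\partial_j^2F)^2\}$.
\end{itemize}
\end{lemma}
PROOF. The Efron--Stein inequality bounds $\var F$ by the sum over $j$ of the expected variances with respect to $\varepsilon_j$ alone. So it suffices to consider a function $f$ of one variable.

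In case (i), $\var f(\varepsilon)\leq C\sum_{k=1}^4f^{(k)}(0)^2$. The vector $(\Ex f^{(k)}(\varepsilon))_{k=1}^4$ is obtained from $(f^{(k)}(0))_{k=1}^4$ by a triangular matrix with unit diagonal and bounded entries, and such a matrix has a bounded inverse. In case (ii), Taylor's theorem gives $\var f(\varepsilon)\leq C\{f'(0)^2+\sup(f'')^2\}$ and $|f'(0)|\leq|\Ex f'(\varepsilon)|+\sup|f''|$. \hfill$\Box$

\medskip
The next lemma is the main tool for the total variation bound. Its point is that the bound involves fourth powers of the entries of $H$, and not squares. The proof uses resolvent identities and integration by parts, as in random matrix theory (Pastur and Shcherbina, 2011).

\begin{lemma}\label{lem:det}
Let $H$ be a real symmetric matrix with zero diagonal, and let $\Lambda=\diag(\eta_k)$ with independent $\eta_k\sim U[-\frac12,\frac12]$. If $h=\|H\|$ is below an absolute constant, then
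\[
\Ex\det(I-\Lambda H)^{-1/2}\leq2\exp\Big(C\sum_{i,j}H_{ij}^4\Big).
\]
\end{lemma}
PROOF. Let $F=-\frac12\log\det(I-\Lambda H)$ and $G=H(I-\Lambda H)^{-1}$. The matrix $G$ is symmetric with $\|G\|\leq2h$. Bounding row sums then gives $\|G\circ G\|\leq4h^2$. With $\partial_k=\partial/\partial\eta_k$ we have
\[
G=H+H\Lambda G,\qquad\partial_kF=\tfrac12G_{kk},\qquad\partial_kG_{ij}=G_{ik}G_{kj}.
\]
Put $S_2=\Ex\sum_kG_{kk}^2$ and $S_4=\Ex\sum_{i,j}G_{ij}^4$. Integration by parts gives $\Ex(\eta_kf)=\Ex(\vartheta_k\partial_kf)$, where $\vartheta_k=\frac18-\frac12\eta_k^2\in[0,\frac18]$. Therefore
\[
N:=\Ex G-H=\Ex\{H\,\diag(\vartheta_kG_{kk})\,G\},\qquad\|N\|_F^2\leq h^4S_2 .
\]
Since $H_{kk}=0$, applying (F2) with $r=2$ to each $G_{kk}$ gives $S_2\leq h^4S_2+CS_4$.

Next we have $|\nabla G_{ij}|^2=\{(G\circ G)^2\}_{ij}$, so that
\[
\sum_{i,j}|\nabla G_{ij}|^4=\|(G\circ G)^2\|_F^2\leq16h^4\sum_{i,j}G_{ij}^4 .
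\]
Also $|N_{ij}|\leq3h\leq1$, so $\sum N_{ij}^4\leq h^4S_2$. Writing $G=H+N+(G-\Ex G)$ and using (F2) with $r=4$, we obtain
\[
S_4\leq C\sum_{i,j}H_{ij}^4+Ch^4(S_2+S_4).
\]
For small $h$ the bounds on $S_2$ and $S_4$ together imply $S_2\leq C\sum H_{ij}^4$.

Let $G^{(y)}$ denote $G$ with $H$ replaced by $yH$. Then $F=\int_0^1(2y)^{-1}\sum_k\eta_kG^{(y)}_{kk}dy$. Integrating by parts again, and applying the bound on $S_2$ to $yH$, gives
\[
\Ex F=\int_0^1\frac1{2y}\sum_k\Ex\{\vartheta_k(G^{(y)}_{kk})^2\}dy\leq C\sum_{i,j}H_{ij}^4 .
\]
Finally, the map $\eta\mapsto(G_{kk})_k$ has Jacobian $G\circ G$, so $(\sum_kG_{kk}^2)^{1/2}$ has Lipschitz constant at most $4h^2$. By (F2), $\Ex e^{F-\Ex F}\leq\Ex\exp(\sum_kG_{kk}^2)\leq2e^{2S_2}$, which gives the result. \hfill$\Box$

\subsection{Proof of Theorems \ref{thm:nullS} and \ref{thm:alt}(i)}\label{app:S}

The matrix $\Pi$ is circulant, with eigenvalues in $[0,1]$ and row sums equal to one. Its entries satisfy
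\begin{equation}\label{eq:fejer}
0\leq\Pi_{t\tau}\leq\Pi_{tt}=\frac MT,\qquad\Pi_{t\tau}\leq\frac{CM}T\Big(1+\frac{{\rm dist}(t-\tau,T\mathbb Z)}L\Big)^{-2}.
\end{equation}
Let $\Pi_0=\Pi-T^{-1}\mathbf 1\mathbf 1^\top$. Under either hypothesis the data vector can be written as $X=\Psi\varepsilon$, with $\|\Psi\|\leq K$ and $\varepsilon$ as in Assumption \ref{as:null}(ii). Let $\Sigma=\Psi\Psi^\top$, let $m=(\Sigma_{tt})_{t=1}^T$, and let $\gamma(\ell)=\Ex\hat\gamma(\ell)$ be the average of the $\ell$th diagonal of $\Sigma$.

\begin{lemma}\label{lem:expand}
Under either Assumption \ref{as:null} or Assumption \ref{as:alt},
\begin{align*}
M\cS_M={}&m^\top\Pi_0m+2\sum_{t,\tau}\Pi_{t\tau}\{\Sigma_{t\tau}-\gamma(t-\tau)\}^2+\kappa_4\sum_{t,\tau}\Pi_{t\tau}\sum_j\Psi_{tj}^2\Psi_{\tau j}^2\\
&+O_p\big(M^{1/2}+(m^\top\Pi_0m)^{1/2}\big).
\end{align*}
\end{lemma}
PROOF. Let $\xi=X\circ X-m$ and $F=\xi^\top\Pi\xi$. By (F1), $\|\langle x,\xi\rangle\|_4\leq C|x|$ for every $x\in\mathbb R^T$. Hence the first sum in $M\cS_M$ equals
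\[
(m+\xi)^\top\Pi_0(m+\xi)=m^\top\Pi_0m+F+O_p\big(1+(m^\top\Pi_0m)^{1/2}\big).
\]
The mean of $F$ is $\sum_{t,\tau}\Pi_{t\tau}(2\Sigma_{t\tau}^2+\kappa_4\sum_j\Psi_{tj}^2\Psi_{\tau j}^2)$.

We next show that $\var F\leq CM$. Let $\Psi_j$ be the $j$th column of $\Psi$ and $\nu_j=|\Psi_j|^2$, so that $\nu_j\leq C$ and $\sum_j\nu_j\leq CT$. Put $y_j=\partial_j\xi=2\Psi_j\circ X$ and $z_j=\partial_j^2\xi=2\Psi_j\circ\Psi_j$. Then
\[
\partial_jF=2\xi^\top\Pi y_j,\quad\partial_j^2F=2y_j^\top\Pi y_j+2\xi^\top\Pi z_j,\quad\partial_j^3F=6y_j^\top\Pi z_j,\quad\partial_j^4F=6z_j^\top\Pi z_j .
\]
Each row of $\Pi$ has squared norm at most $M/T$, so
\[
\sum_j\Ex(\partial_jF)^2\leq16\|\Psi\|^2\sum_t\Ex\{X_t^2(\Pi\xi)_t^2\}\leq CM .
\]
Since $y_j^\top\Pi y_j$ is a sum of squares of linear forms, (F1) gives $\|y_j^\top\Pi y_j\|_2\leq C\,\Ex(y_j^\top\Pi y_j)\leq C\nu_jM/T$. Also $|\Pi z_j|^2\leq z_j^\top\Pi z_j\leq4\nu_j^2M/T$. It follows that $\Ex(\partial_j^kF)^2\leq C\nu_jM/T$ for $k=2,3,4$. Lemma \ref{lem:ES}(i) now gives $\var F\leq CM$.

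For the second sum in $\cS_M$, (F1) gives $\var\,\hat\gamma(\ell)\leq C/(T-|\ell|)$. Thus
\[
\Ex\sum_{t,\tau}\Pi_{t\tau}\{\hat\gamma(t-\tau)-\gamma(t-\tau)\}^2\leq C,\qquad\sum_{t,\tau}\Pi_{t\tau}\gamma(t-\tau)^2\leq\frac MT\|\Sigma\|_F^2\leq CM .
\]
By the Cauchy--Schwarz inequality, replacing $\hat\gamma$ by $\gamma$ changes $M\cS_M$ by $O_p(M^{1/2})$. Finally, $\Pi$ is constant along diagonals, so $\sum\Pi_{t\tau}\{\Sigma_{t\tau}^2-\gamma(t-\tau)^2\}=\sum\Pi_{t\tau}\{\Sigma_{t\tau}-\gamma(t-\tau)\}^2$. \hfill$\Box$

\medskip
\noindent{\bf PROOF of Theorem \ref{thm:nullS}.}
Under the null the first two terms in Lemma \ref{lem:expand} vanish, which gives the expansion. Splitting $\{1,\ldots,T\}$ into intervals of length $L$ and using (\ref{eq:fejer}) gives $\sum_\tau\Pi_{t\tau}\psi_{\tau-j}^2\leq Cp_*M/T$. Since $\sum_{t}\sum_j\psi_{t-j}^2\leq KT$, we obtain $\Phi_M\leq Cp_*$.

For the last statement write $\Phi_M=\sum_{\ell\in\mathbb Z}k_\ell\sum_j\psi_j^2\psi_{j+\ell}^2$, where
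\[
k_\ell=\Big(1-\frac{|\ell|}T\Big)^+\frac1M\sum_{|r|<M}\Big(1-\frac{|r|}M\Big)\cos(\ell\omega_r).
\]
Here $|1-k_\ell|\leq CM|\ell|/T$, and over $\cL_{\rm sh}$ we have $\sum_{\ell,j}|\ell|\psi_j^2\psi_{j+\ell}^2\leq2K^2$. \hfill$\Box$

\medskip
\noindent{\bf PROOF of Theorem \ref{thm:alt}(i).}
By (F4), $\|v'\|_2\leq C\delta\rho^{-1/s}=o(M\delta)$. Since $v-\bar v$ has a zero, $\sup(v-\bar v)^2\leq2\delta\|v'\|_2$. Let $x_t=v(t/T)-\bar v$. The step function with these values is within $\|v'\|_2/T=o(\delta)$ of $v-\bar v$ in $L^2$. Therefore
\begin{equation}\label{eq:x}
|x|^2=\{1+o(1)\}T\delta^2,\qquad T^{-1}\sum_tx_t=o(\delta).
\end{equation}
Let $\hat x(r)=T^{-1/2}\sum_tx_te^{-it\omega_r}$. Summation by parts gives
\[
(1-e^{-i\omega_r})\sqrt T\,\hat x(r)=\sum_{t=2}^T(x_t-x_{t-1})e^{-it\omega_r}+(x_1-x_T)e^{-i\omega_r}.
\]
Since $\sum_t(x_t-x_{t-1})^2\leq\|v'\|_2^2/T$, Parseval's identity shows that for $r_0\geq1$
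\[
\sum_{r_0<|r|\leq T/2}|\hat x(r)|^2\leq CT\Big(\frac{\|v'\|_2^2}{r_0^2}+\frac{\delta\|v'\|_2}{r_0}\Big).
\]
This is $o(T\delta^2)$ for a suitable $r_0=o(M)$. Hence $m^\top\Pi_0m=x^\top\Pi_0x=\{1+o(1)\}T\delta^2$.

Let $\Gamma$ be the covariance matrix of $(Y_1,\ldots,Y_T)$. Averaging along diagonals gives the nearest Toeplitz matrix in the Frobenius norm. So the second term in Lemma \ref{lem:expand} is at most $2(M/T)\|\Sigma-\bar v\Gamma\|_F^2\leq C(M/T)|x|^2=o(T\delta^2)$. The third term vanishes because the data are Gaussian. Finally $(T\delta^2)^{1/2}\leq M^{1/2}+T\delta^2M^{-1/2}$, which gives the stated form of the error. \hfill$\Box$

\subsection{Proof of Theorems \ref{thm:nullC} and \ref{thm:alt}(ii)}\label{app:C}

Under the null, $V_t=\sum_jb_j\varepsilon_{t-j}$ with $b_j=\sum_lu_l\psi_{j+l}$, and $\sigma^2:=\sum_jb_j^2\leq K$. The population version of (\ref{eq:contrast}) is
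\[
d(u,\lambda)=\lambda^{-2}\big\{|\Ex e^{i\lambda V_1}|^2-e^{-\lambda^2\sigma^2}\big\}.
\]

\begin{lemma}\label{lem:onefilter}
Under Assumption \ref{as:null}, $\Ex|\hat d(u,\lambda)-d(u,\lambda)|\leq CM^{-1/2}$ for every unit vector $u$ and every $0<\lambda\leq1$.
\end{lemma}
PROOF. Let $F=n^{-1}\sum_th(V_t)$. The map $\varepsilon\mapsto V$ has squared norm at most $KL$, so $\sum_j(\partial_jF)^2\leq KLn^{-2}\sum_th'(V_t)^2$. Also $|\partial_j^2F|\leq n^{-1}\sup|h''|\sum_tb_{t-j}^2$, and the squares of these bounds sum to at most $K^2n^{-1}\sup(h'')^2$. By Lemma \ref{lem:ES}(ii),
\[
\var F\leq CM^{-1}\{\Ex h'(V_1)^2+\sup(h'')^2\}.
\]
For $h(y)=\cos\lambda y$ and $h(y)=\lambda^2y^2$ the standard deviation is therefore at most $C\lambda^2M^{-1/2}$. For $h(y)=\sin\lambda y$ it is at most $C\lambda M^{-1/2}$. In this last case $|\Ex F|\leq\lambda\sigma$, so $\Ex|F^2-(\Ex F)^2|\leq C\lambda^2M^{-1/2}$. Substituting these three bounds into (\ref{eq:contrast}) gives the result. \hfill$\Box$

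\medskip
\noindent{\bf PROOF of Theorem \ref{thm:nullC}.}
If $\kappa_4\leq M^{-1/4}$ there is nothing to prove. Otherwise, let $x=(\psi_{j+l})_{l=1}^L$ be a window with $|x|^2=p_*$, and let $x_{(1)}\geq\cdots\geq x_{(L)}$ be the ordered values of $|\langle x,e_k\rangle|$. Since $\sum_{k\leq L}1/k\leq1+\log L$, some $k$ satisfies $kx_{(k)}^2\geq p_*/(1+\log L)$. Form $u\in\mathcal U$ from the $k$ largest coordinates and their signs. Then $\langle u,x\rangle^2\geq kx_{(k)}^2$. As $\langle u,x\rangle$ is one of the $b_j$, we have
\[
\sum_jb_j^4\geq p_*^2/(1+\log L)^2 .
\]
For $|y|\leq c$, Taylor's theorem gives $\log|\Ex e^{iy\varepsilon_1}|^2=-y^2+\kappa_4y^4/12+O(y^6)$. Hence for small $\lambda$
\[
\log|\Ex e^{i\lambda V_1}|^2=-\lambda^2\sigma^2+\lambda^4\{\kappa_4/12+O(\lambda^2)\}\sum_jb_j^4 .
\]
Choose a power of two with $c_1\kappa_4/4<\lambda^2\leq c_1\kappa_4$, where $c_1$ is so small that the expansion holds and the term in braces is at least $\kappa_4/24$. This $\lambda$ lies in $[1/T,1]$, and
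\[
d(u,\lambda)\geq c\lambda^2\kappa_4\sum_jb_j^4\geq c(\kappa_4p_*)^2(\log T)^{-2}.
\]
Since $\cC_M\geq\hat d(u,\lambda)$, the result follows from Lemma \ref{lem:onefilter}. \hfill$\Box$

\medskip
\noindent{\bf PROOF of Theorem \ref{thm:alt}(ii).}
Write $\hat d=\alpha^2-\beta^2$, where
\[
\alpha=\lambda^{-1}\big(1-e^{-\lambda^2|V|^2/n}\big)^{1/2},\qquad
\beta=\lambda^{-1}\Big(1-\Big|\frac1n\sum_te^{i\lambda V_t}\Big|^2\Big)^{1/2}.
\]
The function $(1-e^{-y^2})^{1/2}$ is 1-Lipschitz, and $\beta$ is the sample standard deviation of $\{e^{i\lambda V_t}/\lambda\}$. So both $\alpha$ and $\beta$ are $n^{-1/2}$-Lipschitz functions of $V\in\mathbb R^n$ which vanish at zero. In particular their means are bounded.

The usual bound for the Dirichlet kernel gives $\sum_{k=1}^L|\sum_le_k(l)e^{il\omega}|\leq CL^{1/2}\log T$ for all $\omega$. If $u$ involves $k$ basis vectors, its transfer function is therefore bounded by $C(L/k)^{1/2}\log T$. As functions of the standard normal vector $\varepsilon$, the variables $\alpha$ and $\beta$ then have Lipschitz constant at most $C(kM)^{-1/2}\log T$. There are at most $T^{3k}$ such pairs $(u,\lambda)$.

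Let $\epsilon_T=M^{-1/2}(\log T)^{3/2}\leq1$. By (F2) and a union bound, with probability tending to one every $\alpha$ and $\beta$ lies within $C\epsilon_T$ of its mean. Their variances are at most $C\epsilon_T^2$. On this event,
\[
\hat d(u,\lambda)\leq\Ex\hat d(u,\lambda)+C\epsilon_T\qquad\text{for all }u\text{ and }\lambda.
\]

It remains to bound the mean. Let $V^0$ and $\hat d^{\,0}$ be computed from the stationary Gaussian series $\bar v^{1/2}Y_t$. For this series $d=0$, so Lemma \ref{lem:onefilter}, with $K^2$ in place of $K$, gives $\Ex|\hat d^{\,0}|\leq CM^{-1/2}$. By (\ref{eq:x}), $\Ex|V-V^0|^2\leq C\sum_{t,l}u_l^2x_{t+l}^2\leq CT\delta^2$. Since
\[
|\hat d-\hat d^{\,0}|\leq2n^{-1}|V-V^0|\,(|V|+|V^0|),
\]
we obtain $\Ex\hat d\leq C(\delta+M^{-1/2})$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:member}}\label{app:member}

(i) Condition on the pieces $a^{(1)},\ldots,a^{(B)}$, and let
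\[
A_0(z)=\sum_{i=1}^B\pm z^{2Ti}a^{(i)}(z)=\sum_j\psi_j^0z^j .
\]
Its degree is at most $d=3T^2$. On the unit circle $\sum_i|a^{(i)}(z)|^2\leq Bq$. Taking random signs, and using Hoeffding's inequality with the argument for (\ref{eq:sup}), we find signs for which $\max_{|z|=1}|A_0|^2\leq CBq\log T$. This is at most $1/4$ when $c_0$ is small. We fix the first such choice of signs.

Because the pieces are $2T$ apart, each vector $(\psi^0_{t-j})_{t=1}^T$ involves at most one of them. Hence the matrix with entries $\sum_j\eta_j\psi^0_{t-j}\psi^0_{\tau-j}$ has the conditional law of $\Delta_1+\cdots+\Delta_B$.

We now complete $A_0$ to an all-pass filter. Let $A_0^*(z)=z^dA_0(1/z)$ and $\zeta(z)=(2z+1)/(z+2)$, and define
\[
A_n(z)=\frac{A_0(z)+z^d\zeta(z)^n}{1+A_0^*(z)\zeta(z)^n}=\sum_{j\geq0}\psi_j^nz^j .
\]
On the closed unit disc $|A_0^*\zeta^n|\leq1/2$, so $A_n$ is a real rational function with no poles there. On the unit circle $|\zeta|=1$ and $A_0^*=z^d\overline{A_0}$, so $|A_n|=1$. With the innovations (\ref{eq:innov}), $A_n$ therefore defines a member of $\cL_{\rm ap}$. Moreover,
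\[
A_n-A_0=(z^d-A_0A_0^*)\sum_{k\geq1}(-A_0^*)^{k-1}\zeta^{nk},
\]
and this series converges geometrically on the circle, uniformly in $n$.

The second derivative of the argument of $\zeta(e^{i\omega})$ has only two zeros in a period. Applying van der Corput's lemma away from these zeros shows that the largest Fourier coefficient of $\zeta^n$ tends to zero. The same is then true of each term of the series. Hence $\max_j|\psi^n_j-\psi^0_j|\to0$ as $n\to\infty$, with $T$ fixed.

Given $\{\eta_j\}$, a sample from this process is Gaussian with covariance matrix $I+(\sum_j\eta_j\psi^n_{t-j}\psi^n_{\tau-j})_{t,\tau}$, whose eigenvalues lie in $[\frac12,\frac32]$. Replacing $\psi^n$ by $\psi^0$ changes each entry by a centred variable with variance at most $C\max_j|\psi^n_j-\psi^0_j|^2$. So the covariance matrices converge in probability, within a compact set of positive definite matrices. Integrating over $\{\eta_j\}$ and the pieces gives convergence to $P$, in total variation and in every moment.

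(ii) The variance function is
\[
v(y)=1+\frac{\sqrt3\,p}{\sum_\tau w(\tau/L)}\sum_{i=1}^B\sum_{-L<j<T}\eta_{ij}\,w\Big(\frac{yT-j}L\Big),
\]
and $|v-1|\leq CBp\to0$. For each fixed integer $k\geq0$, the $k$th derivative of $v-1$ has variance at most $C\rho_0^2M^{2k}$ at every point. By (F4), $\|v-1\|_{H^s}=O_p(\rho_0M^s)$.

Further, $\Ex\{v(y)-1\}^2\asymp\rho_0^2$ and $\Ex\{v(y)-1\}^4\leq C\rho_0^4$, and values of $v$ more than $L/T$ apart are independent. Thus $\int(v-1)^2$ has mean of order $\rho_0^2$ and variance $O(\rho_0^4/M)$, while $\Ex(\bar v-1)^2=O(\rho_0^2/M)$. Since $\delta(v)^2=\int(v-1)^2-(\bar v-1)^2$, the result follows. The same proof applies when $B=1$. \hfill$\Box$

\subsection{Comparison of moments}\label{app:moments}

Let $f(\theta)=\sum_\alpha f_\alpha\theta^\alpha$ be a formal power series in $\theta\in\mathbb R^T$, and let $f^{[d]}$ be the symmetric tensor which represents its part of degree $d$. Define
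\[
\|f\|_*=\sum_{d\leq D}(2D)^{d/2}\|f^{[d]}\|_F .
\]
Symmetrising a tensor does not increase its Frobenius norm, so $\|fg\|_*\leq\|f\|_*\|g\|_*$. Since $\sum_{|\alpha|=d}\alpha!f_\alpha^2=d!\,\|f^{[d]}\|_F^2$, we also have
\begin{equation}\label{eq:fock}
\sum_{|\alpha|\leq D}2^{|\alpha|}\alpha!f_\alpha^2\leq\|f\|_*^2 .
\end{equation}

Write $\log\Ex e^{\eta y/2}=\log\{\sinh(y/4)/(y/4)\}=\sum_{k\geq1}\beta_ky^{2k}$, where $|\beta_k|\leq1$. Then $\Ex e^{\theta^\top\Delta\theta/2}=\Ex e^{\cK_a(\theta)}$ and $\Ex e^{\theta^\top\Xi\theta/2}=e^{\cK_0(\theta)}$, with
\[
\cK_a(\theta)=\sum_k\beta_k\sum_j\langle\theta,\ba_j\rangle^{4k},\qquad
\cK_0(\theta)=\sum_k\beta_k3^k\sum_j(\theta^\top W_j\theta)^{2k}.
\]
The ratio of the moment generating functions of $\cN[\Delta]$ and $\cN[\Xi]$ is therefore $R=\Ex e^{\cK_a-\cK_0}$.

\begin{lemma}\label{lem:ratio}
If $\chi_D\to0$, then $\|R-1\|_*\leq C\chi_D$ and $\|\cK_0\|_*\leq C(D^2M^{1/2}p^2+\chi_D)$.
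\end{lemma}
PROOF. Only indices with $4k\leq D$ matter. Let $\mathbb T_k(a)=\sum_j\ba_j^{\otimes4k}$ and $r_k=3^k/(4k-1)!!$, so that $r_1=1$ and $r_k\leq1$. Since $\Ex_0\langle\theta,\ba_j\rangle^{4k}=(4k-1)!!\,(\theta^\top W_j\theta)^{2k}$, we have
\[
\cK_0^{[4k]}=\beta_kr_k\Ex_0\mathbb T_k,\qquad(\cK_a-\cK_0)^{[4k]}=\beta_k\mathbb S_k(a),\quad\text{where }\mathbb S_k(a)=\mathbb T_k(a)-r_k\Ex_0\mathbb T_k .
\]
Let $\tilde a$ be an independent copy of $a$, and put
\[
b_{jl}=\langle\ba_j,\tilde\ba_l\rangle,\qquad O_k=\langle\mathbb T_k(a),\mathbb T_k(\tilde a)\rangle=\sum_{j,l}b_{jl}^{4k},\qquad m_k^2=\|\langle\mathbb S_k(a),\mathbb S_k(\tilde a)\rangle\|_D .
\]
In this proof, $L^r$ norms refer to the unconditioned Gaussian law. If $\Ex_a$ and $\Ex_{\tilde a}$ denote its two partial expectations, then $\langle\mathbb S_k(a),\mathbb S_k(\tilde a)\rangle=(1-r_k\Ex_a)(1-r_k\Ex_{\tilde a})O_k$.

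We first bound $m_k$ for $k\geq2$. At most $4TL$ of the $b_{jl}$ are nonzero. Each is a quadratic polynomial in Gaussian variables, with $\Ex_0b_{jl}^2=p^2\sum_tw_{t-j}w_{t-l}\leq Cp^2/L$. By (F3),
\[
m_k^2\leq4\|O_k\|_D\leq16TL\big(CD^2pL^{-1/2}\big)^{4k}.
\]
Since $(D^3pL^{-1/2})^4\leq\chi_D\to0$, summing a geometric series gives
\begin{equation}\label{eq:high}
\sum_{k\geq2}(2D)^{2k}\big(m_k+\|O_k\|_D^{1/2}\big)\leq C(TL)^{1/2}D^{12}p^4L^{-2}\leq C\chi_D .
\end{equation}
Now $\|\Ex_0\mathbb T_k\|_F^2=\Ex_0O_k$ and $\Ex_0O_1\leq CMp^4$. With (\ref{eq:high}), this proves the bound on $\cK_0$.

For $k=1$ we use the centring. For fixed $j$, the gradient of $\sum_lb_{jl}^4$ with respect to $(g_t)$ has squared norm at most
\[
\frac{Cp}L\Big|\sum_lb_{jl}^3\tilde\ba_l\Big|^2\leq\frac{Cp}L\max_{|z|=1}|\tilde a(z)|^2\sum_lb_{jl}^6 .
\]
The last sum has at most $2L$ nonzero terms. By (\ref{eq:sup}), (F3) and the Cauchy--Schwarz inequality, the right hand side has expectation at most $Cp^8L^{-3}\log T$. Applying (F2) given $\tilde a$, and summing over the at most $2T$ values of $j$, we obtain
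\[
\|O_1-\Ex_aO_1\|_2\leq C(\log T)^{1/2}Tp^4L^{-3/2}.
\]
This polynomial has degree eight, so (F3) gives $m_1^2\leq2D^4\|O_1-\Ex_aO_1\|_2$. Together with (\ref{eq:high}), this shows that
\[
\mu:=\sum_{k\geq1}(2D)^{2k}m_k\leq C\chi_D^{1/2}.
\]

We now expand $R-1=\sum_{n\geq1}\Ex(\cK_a-\cK_0)^n/n!$. The conditioned law of $(a,\tilde a)$ has density at most four with respect to the unconditioned law. For $n\leq D$, H\"older's inequality therefore gives
\[
\Big\|\Ex\bigotimes_{i=1}^n\mathbb S_{k_i}(a)\Big\|_F^2=\Ex\prod_{i=1}^n\langle\mathbb S_{k_i}(a),\mathbb S_{k_i}(\tilde a)\rangle\leq4\prod_{i=1}^nm_{k_i}^2 .
\]
So the terms with $n\geq2$ contribute at most $2\sum_{n\geq2}\mu^n/n!\leq C\chi_D$ to $\|R-1\|_*$. In the term with $n=1$, the parts with $k\geq2$ are covered by (\ref{eq:high}). For $k=1$ we have $\Ex_0\mathbb S_1=0$, so
\[
\|\Ex\mathbb S_1\|_F\leq2\Ex_0(\|\mathbb S_1\|_F1_{\Omega^c})\leq CT\cdot T^{-10}.
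\]
After multiplication by $(2D)^2$ this is less than $C\chi_D$, because $p\geq T^{-1/2}$. \hfill$\Box$

\medskip
\noindent{\bf PROOF of Theorem \ref{thm:close}(i).}
This step is a form of Proposition 2.1 of Rush et al.\ (2022). The ratio of the moment generating functions of $P$ and $Q$ is $f=R^B$. By Lemma \ref{lem:ratio},
\[
\|f-1\|_*\leq(1+C\chi_D)^B-1\leq CB\chi_D .
\]
Comparing coefficients in $\Ex_Pe^{\langle\theta,X\rangle}=f(\theta)\Ex_Qe^{\langle\theta,X\rangle}$ shows that
\[
\Ex_PF-\Ex_QF=\sum_{0<|\alpha|\leq D}f_\alpha\,\Ex_Q\partial^\alpha F .
\]
Since $v\geq1/2$, under $Q$ we can write $X=U+2^{-1/2}Z$, where $Z\sim N(0,I)$ is independent of $U$. Expanding $F$ in Hermite polynomials of $Z$ given $U$, and using Jensen's inequality, gives
\[
\var_QF\geq\Ex\,\var(F\mid U)=\sum_{\alpha\neq0}\frac{\Ex\{\Ex(\partial^\alpha F\mid U)^2\}}{2^{|\alpha|}\alpha!}\geq\sum_{\alpha\neq0}\frac{(\Ex_Q\partial^\alpha F)^2}{2^{|\alpha|}\alpha!}.
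\]
The result follows from the Cauchy--Schwarz inequality and (\ref{eq:fock}). \hfill$\Box$

\subsection{Total variation}\label{app:tv}

We exchange the $B$ pieces one at a time. This allows each comparison to be made in $L^2$ of the standard normal law, by the usual Hermite expansion for mixtures (see Wu and Yang, 2020). In this section $p=M^{-1/4}(\log T)^{-2}$.

For a random symmetric matrix $G$ with $\|G\|\leq1/2$, let $\ell_G$ be the density of $\cN[G]$ with respect to $N(0,I)$. Norms of densities are taken under $N(0,I)$. If $\tilde G$ is an independent copy of $G$, a Gaussian integral gives
\begin{equation}\label{eq:second}
\|\ell_G\|_2^2=\Ex\det(I-G\tilde G)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:crude}
We have $\|\ell_{8\Delta}\|_2\leq CT$ and $\|\ell_{8\Xi}\|_2\leq C$.
\end{lemma}
PROOF. Let $b=(b_{jl})$ be as in the proof of Lemma \ref{lem:ratio}. As $a$ and $\tilde a$ lie in $\Omega$, we have $\|b\|\leq q$. Since $b$ has rank at most $T$, $\|b\|_F^2\leq Tq^2$. Sylvester's determinant identity gives
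\[
\det(I-64\Delta\tilde\Delta)=\det(I-\Lambda H),\qquad
H=8\begin{pmatrix}0&b\\b^\top&0\end{pmatrix},\quad\Lambda=\diag(\eta,\tilde\eta).
\]
Applying Lemma \ref{lem:det} given $a$ and $\tilde a$, we obtain
\[
\|\ell_{8\Delta}\|_2^2\leq2\,\Ex\exp\Big(CTq^2\max_{j,l}b_{jl}^2\Big)\leq2\sum_{j,l}\Ex\exp(CTq^2b_{jl}^2).
\]
Fix $\tilde a$, so that $\sum_t\tilde a_t^2\leq q$, and remove the conditioning on $a$ at the cost of a factor two. Then $b_{jl}$ is a centred normal variable with variance at most $Cpq/L$. Since $Tq^3p/L\leq Mq^4\to0$, each of the at most $4T^2$ expectations is bounded. This proves the first bound.

For the second, write $8\Xi=\diag(x)$, where $x=W\eta$ and $W_{tj}=8\sqrt3\,pw_{t-j}$. Then $\|W\|\leq Cp$, $\|W\|_F^2\leq CMp^2$ and $|x_t|\leq Cp$. By (\ref{eq:second}),
\[
\|\ell_{8\Xi}\|_2^2=\Ex\prod_t(1-x_t\tilde x_t)^{-1/2}\leq\Ex\exp\big(\tfrac12\langle x,\tilde x\rangle+Cp^2|\tilde x|^2\big)\leq\Ex\exp(Cp^2|\tilde x|^2).
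\]
The function $p|\tilde x|$ has Lipschitz constant at most $Cp^2$. By (F2), the last expectation is at most $2\exp(CMp^4)\leq C$. \hfill$\Box$

\medskip
\noindent{\bf PROOF of Theorem \ref{thm:close}(ii).}
Suppose $\Ex e^{\theta^\top G\theta/2}=\sum_\alpha f_\alpha\theta^\alpha$. Then $\ell_G=\sum_\alpha f_\alpha{\rm He}_\alpha$, where the Hermite polynomials ${\rm He}_\alpha$ are orthogonal with squared norms $\alpha!$. Replacing $G$ by $4G$ multiplies $f_\alpha$ by $2^{|\alpha|}$. Hence the part of $\ell_G$ of degree above $D$ has norm at most $2^{-D}\|\ell_{4G}\|_2$.

Take $D=\lceil4\log T\rceil$. Since $M\leq T^{1/2}$,
\[
B\chi_D\leq(\log T)^CM^{3/4}T^{-1/2}\to0,\qquad D^2M^{1/2}p^2\to0 .
\]
Replacing $(\Delta,\Xi)$ by $(2\Delta,2\Xi)$ amounts to doubling $p$, which only changes the constants in Lemma \ref{lem:ratio}. The difference of the two generating functions is $e^{\cK_0}(R-1)$. So (\ref{eq:fock}) and Lemmas \ref{lem:ratio} and \ref{lem:crude} give
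\[
\|\ell_{2\Delta}-\ell_{2\Xi}\|_2\leq e^{\|\cK_0\|_*}\|R-1\|_*+2^{-D}\big(\|\ell_{8\Delta}\|_2+\|\ell_{8\Xi}\|_2\big)\leq C(\chi_D+T^{-1}).
\]

Now pass from $P$ to $Q$ by replacing $\Delta_i$ with $\Xi_i$ for $i=1,\ldots,B$ in turn. At each step let $G$ be the sum of the other $B-1$ matrices, so that $\|G\|\leq Bq\leq1/2$. The two laws being compared are those of $2^{-1/2}U+U'$, where $U$ has law $\cN[2\Delta]$ or $\cN[2\Xi]$. The vector $U'$ is independent of $U$, and in both cases its law is the mixture of $N(0,\frac12I+G)$. Adding an independent vector does not increase total variation, so
\[
\TV(P,Q)\leq B\,\|\ell_{2\Delta}-\ell_{2\Xi}\|_2\leq CB(\chi_D+T^{-1})\to0 .
\]
In the same way, $\|\ell_\Xi-1\|_2\leq e^{\|\cK_0\|_*}-1+2^{-D}\|\ell_{8\Xi}\|_2\to0$, which proves the second statement. \hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
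\small
\item Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\item Bickel, P. J. and B\"uhlmann, P. (1996). What is a linear process? \emph{Proc. Natl. Acad. Sci. USA}, 93, 12128--12131.
\item Breidt, F. J., Davis, R. A. and Trindade, A. A. (2001). Least absolute deviation estimation for all-pass time series models. \emph{Ann. Statist.}, 29, 919--946.
\item Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.
\item Casini, A. and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.
\item Dette, H., Preu\ss, P. and Vetter, M. (2011). A measure of stationarity in locally stationary processes with applications to testing. \emph{J. Amer. Statist. Assoc.}, 106, 1113--1124.
\item Donoho, D. (1981). On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, 565--608. Academic Press.
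\item Dwivedi, Y. and Subba Rao, S. (2011). A test for second-order stationarity of a time series based on the discrete Fourier transform. \emph{J. Time Series Anal.}, 32, 68--91. Technical report, arXiv:0911.4744.
\item Epps, T. W. (1987). Testing that a stationary time series is Gaussian. \emph{Ann. Statist.}, 15, 1683--1698.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jentsch, C. and Subba Rao, S. (2015). A test for second order stationarity of a multivariate time series. \emph{J. Econometrics}, 185, 124--161.
\item Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
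\item Nason, G. P. (2013). A test for second-order stationarity and approximate confidence intervals for localized autocovariances for locally stationary time series. \emph{J. R. Statist. Soc. B}, 75, 879--904.
\item Paparoditis, E. (2009). Testing temporal constancy of the spectral structure of a time series. \emph{Bernoulli}, 15, 1190--1221.
\item Pastur, L. and Shcherbina, M. (2011). \emph{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer.
\item P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{J. Econometrics}, 207, 406--431.
\item Priestley, M. B. and Subba Rao, T. (1969). A test for non-stationarity of time-series. \emph{J. R. Statist. Soc. B}, 31, 140--149.
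\item Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2022). Is it easier to count communities than find them? arXiv:2212.10872.
\item Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 1833--1858.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.}, 5, 302--305.
\item Wu, Y. and Yang, P. (2020). Polynomial methods in statistical inference: theory and practice. \emph{Found. Trends Commun. Inf. Theory}, 17, 402--586.
\end{list}

\end{document}
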